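# Outcome regression-based detection of heterogeneity in conditional average treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the conditioning covariates are not among the arguments of the outcome regression, the regression-based estimator of the conditional average treatment effect (CATE) has the asymptotic variance of an oracle. This variance contains no outcome noise, and it vanishes when the treatment effect is constant. We ask how weak a variation in the CATE can then be detected. First, we find the minimax separation rate for testing that the CATE is constant, as a function of the oracle variance. One test attains it without knowing that variance. Second, when the null hypothesis is a constant treatment effect, the rate has four regimes and is polynomially faster than the classical testing rate in either set of covariates. Suppose that the effect is $s$-smooth in $r$ covariates and that the covariate density is $\gamma$-smooth in the $k$ conditioning covariates. Apart from one boundary point, the rate is $n^{-1/2}$ if and only if $s\ge (r/4)\max\{2,\,1+k/(4\gamma)\}$. The upper and lower bounds agree up to constants, except on one segment of smoothness parameters, where they differ by a logarithm.

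**Keywords:** Conditional average treatment effect; Minimax testing; Oracle variance; Outcome regression; Spectral threshold.

## 1. Introduction

A common aim of a causal study is to learn whether a treatment works differently for different people. In the potential outcome framework (Rosenbaum and Rubin, 1983), a unit has covariates $X$ and two outcomes $Y_{(1)}$ and $Y_{(0)}$, of which one is observed. Put $m_t(X)=E(Y_{(t)}\mid X)$ and $\Delta=m_1-m_0$. For a $k$-dimensional subvector $X_1$, the CATE of Abrevaya, Hsu and Lieli (2015) is
$$\tau(x_1)=E\{\Delta(X)\mid X_1=x_1\}.$$

Li, Zhou and Zhu (2020) estimate $\tau$ by fitting $m_1-m_0$ and smoothing the fitted values on $X_1$. Their Corollary 2 concerns regressions that depend on a given $r$-dimensional subvector $\widetilde X$ which excludes $X_1$. For example, age may modify an effect only through measured biomarkers. In that case even the nonparametric estimator behaves like the oracle that knows $\Delta$. Its asymptotic variance is proportional to
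$$\sigma_O^2(x_1)=\operatorname{var}\{\Delta(X)\mid X_1=x_1\}.$$

If the treatment effect is constant, then $\sigma_O=0$ and the limit law is a point mass. The theory therefore gives no scale for the error in the situation where heterogeneity is in doubt. Write
$$\theta^2=\operatorname{var}\{\tau(X_1)\},\qquad \sigma^2=\operatorname{var}\{\Delta(X)\}.$$
Under the conditions below, $\sigma_O(x_1)$ and $\sigma$ have the same order. We study three questions.

- **Q1.** How does the smallest detectable $\theta$ depend on $\sigma$?
- **Q2.** Can a test of a constant effect have uniform power when $\theta$ is of order $n^{-1/2}$, although both the regression and the covariate law are nonparametric?
- **Q3.** Which statistic attains the best rate?

The benchmarks are the classical testing rates (Ingster, 1993; Guerre and Lavergne, 2002). They are $n^{-\mu/2}$ for an $s$-smooth function of $\widetilde X$ and $n^{-\lambda/2}$ for a $\gamma$-smooth function of $X_1$, where
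$$\mu=\frac{4s}{4s+r},\qquad \lambda=\frac{4\gamma}{4\gamma+k}.$$
The answers are as follows, up to the logarithmic exception stated in Theorem 1.

- **A1.** For $n^{-\mu/2}\le\sigma\le1$, the minimax separation for the hypothesis $\theta=0$ is the function $\rho_n(\sigma)$ in (2). At $\sigma=1$ it has the classical order $n^{-\lambda/2}$. For weak heterogeneity it is polynomially smaller.

- **A2.** For the hypothesis $\sigma=0$, with no restriction on $\sigma$ under the alternative, the minimax separation in $\theta$ is $n^{-e/2}$, where
$$e=\begin{cases}\mu+\lambda(1-\mu), & s\le r/4,\\[3pt] \min\Big\{\mu(1+\lambda),\ 1-\dfrac{(1-2s/r)k}{4\gamma+3k},\ 1\Big\}, & s>r/4.\end{cases}\tag{1}$$
All four expressions occur, and $e>\max(\mu,\lambda)$ always.

- **A3.** The rates are attained by an outcome regression whose components at different resolutions are smoothed on $X_1$ by different amounts. For $r/4<s<r/2$ we add a spectral step, which learns from the covariates alone the directions in which the CATE can vary.

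Nonparametric tests of heterogeneity include those of Crump et al. (2008) and, recently, Lu and Song (2026) and Lapenta, Strittmatter and Vergara Merino (2026). Yu (2026) treats the degeneracy of a variance-based test under the null. These tests are designed for an unrestricted $\Delta$, where the classical rates limit uniform power.

The closest idea we know comes from instrumental variable regression. Horowitz (2006) smooths residuals with an estimated joint density and obtains uniform power at distance $n^{-1/2}$ in the resulting weak norm. He restricts the ratio of the strong norm to the weak norm, whose analogue here is $\sigma/\theta$. We leave this ratio free, and the slower regimes in (1) come from alternatives for which it is large.

Two further ideas are borrowed. Pairing a fine resolution in one factor with a coarse resolution in another follows Robins et al. (2008). The spectral step adapts diagonal deletion for unbalanced matrices (Florescu and Perkins, 2016; Cai et al., 2021). To our knowledge the rates (1) and (2) are new.

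Section 2 gives the test and the theory, Section 3 gives examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Tests and their asymptotic properties

We observe $n$ independent copies of $(X,D,Y)$, where $Y=DY_{(1)}+(1-D)Y_{(0)}$. Write $V=X_1$ and $Z=\widetilde X$. Fix $s,\gamma>0$, $\Lambda\ge2$ and $c_0\in(0,1/2]$. Let $\mathcal P$ be the set of laws satisfying the following conditions.

- **(C1)** (Assignment) $(Y_{(0)},Y_{(1)})$ is independent of $D$ given $X$, and $|Y|\le1$. The propensity score $p(X)$ is a known function with values in $[c_0,1-c_0]$.
- **(C2)** (Exclusion) $V\in[0,1]^k$ and $Z\in[0,1]^r$ are disjoint subvectors of $X$, and $m_1(X)-m_0(X)=\Delta(Z)$.
- **(C3)** (Effect) The Hölder norm of order $s$ of $\Delta$ is at most $\Lambda$.
- **(C4)** (Covariates) $(V,Z)$ has an unknown density $f$ with $\Lambda^{-1}\le f\le\Lambda$. For every $z$, the Hölder norm of order $\gamma$ of $f(\cdot,z)$ is at most $\Lambda$.

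Condition (C4) makes $\tau$ a $\gamma$-smooth function. No smoothness is imposed on $m_0$, or on $f$ as a function of $z$. Remark 4 allows an unknown propensity score.

Put
$$a=2s/r,\qquad b=2\gamma/k,\qquad \sigma_n=n^{-\mu/2},\qquad J_*=n^{2/(2a+1)}.$$
Then $\lambda=2b/(2b+1)$ and $\sigma_n^2=J_*^{-a}=\sqrt{J_*}/n$. For real $J\ge1$ let
$$\nu_J=\frac1n+\frac{J^a\min(J,n)}{n^2},\qquad F(J)=J^{-a}\nu_J^{\lambda}.$$
Let $\pi_n=n^{-1+(1-a)/(2b+3)}$ if $1/2<a<1$, and let $\pi_n=0$ otherwise. For $\sigma_n\le\sigma\le1$ define
$$\rho_n^2(\sigma)=\frac1n+\pi_n+\max_{\sigma^{-2/a}\le J\le J_*}F(J).\tag{2}$$
Outside this interval, $\rho_n$ takes its value at the nearer endpoint. Since $\nu_J$ increases with $J$, we have $\rho_n(K\sigma)\le K\rho_n(\sigma)$ for $K\ge1$.

### 2.1 A benchmark with known covariate law

Norms and inner products of functions refer to Lebesgue measure. Define
$$\Psi=\frac{DY}{p(X)}-\frac{(1-D)Y}{1-p(X)},\qquad (Tu)(v)=\int f(v,z)u(z)\,dz.$$
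Then $\Psi$ is bounded and $E(\Psi\mid V,Z)=\Delta(Z)$.

Split the data into nine subsamples of size $m=\lfloor n/9\rfloor$. Let $\hat c$ be the mean of $\Psi$ in the first, and put $U_i=\Psi_i-\hat c$ and $g=\Delta-\hat c$. With $f_V$ the density of $V$, we have $Tg=f_V(\tau-\hat c)$. Hence
$$\|Tg\|^2\asymp\theta^2+(\hat c-E\Psi)^2,\qquad \|g\|^2\asymp\sigma^2+(\hat c-E\Psi)^2.\tag{3}$$
It therefore suffices to estimate $\|Tg\|$.

If $f$ were known, the average of $U_if(\cdot\mid Z_i)$ over a fresh subsample would estimate $Tg$ with error of order $n^{-1/2}$. All other terms in (2) are thus a cost of not knowing the covariate law.

### 2.2 The regression-based statistic

Call $J$ a *level* if it is a power of $2^r$. Let $P_J$ be the orthogonal projection onto the functions of $z$ that are polynomials of degree less than $s$ on each of the $J$ dyadic cubes. For real $I\ge1$, define $\Pi_I$ in the same way for functions of $v$, using degree less than $\gamma$ and the finest dyadic partition with at most $I$ cubes. Put $\Pi_I=0$ for $I<1$. If $L$ projects onto a space of piecewise polynomials with orthonormal basis $(e_l)$, its action on a point mass is $L\delta_v=\sum_le_l(v)e_l$.

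*Step 1: size of the heterogeneity.* Let $J$ be the first level that is at least $J_*$. From the second and third subsamples compute two copies $\hat h,\hat h'$ of $m^{-1}\sum_iU_iP_J\delta_{Z_i}$. Set
$$\hat\sigma=\min\{1,\ \sigma_n+\langle\hat h,\hat h'\rangle_+^{1/2}\}.$$
Let $J_1$ be the first level that is at least $\hat\sigma^{-2/a}$, and let $J_2$ be the last level that is at most $n$.

*Step 2: outcome regression.* From a fresh subsample take a Poisson number of observations with mean $m'=m/2$. On a cube of level $J\le J_2$, let $y(z)$ be the vector of orthonormal polynomials of degree less than $s$, extended by zero. Call the cube *good* if all eigenvalues of $m'^{-1}\sum_iy(Z_i)y(Z_i)^\top$ lie in $[1/(2\Lambda),2\Lambda]$.

On a good cube, let $\hat g_J$ be the least squares polynomial fit to the $U_i$. On any other cube, keep the fit of the preceding level, or zero if $J=1$. Put $\hat d_{J_1}=\hat g_{J_1}$, and $\hat d_J=\hat g_J-\hat g_{J/2^r}$ for $J>J_1$.

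*Step 3: smoothing on $X_1$.* With another subsample define
$$\hat Tu=\frac1m\sum_iu(Z_i)\delta_{V_i},\qquad \hat\varrho=\frac1m\sum_i\{U_i-\hat g_{J_2}(Z_i)\}\delta_{V_i},$$
and, summing over levels,
$$\hat t=\sum_{J_1\le J\le J_2}L_J\hat TR_J\hat d_J+L_\infty\hat\varrho.\tag{4}$$
If $J_1>J_2$, the sum is empty and we replace $\hat g_{J_2}$ by zero. The default projections are
$$R_J=P_J,\qquad L_J=\Pi_{I_J}\ \text{ with }\ I_J=\nu_J^{-2/(2b+1)},\qquad L_\infty=L_{\max(J_1,J_2)}.\tag{5}$$

*Step 4: spectral projections, used only if $1/2<a<1$.* For levels $J_*<J\le n^{1/a}$, we replace (5). Put $\lambda'=(2b+2)/(2b+3)$ and
$$\eta_J=(\sqrt J/n)^\lambda+\nu_J^{\lambda'},\qquad I=\eta_J^{-1/b},\qquad q_J=\lfloor\eta_J^{-1/(b+1)}\rfloor.\tag{6}$$
From the covariates of two fresh subsamples compute copies $\hat M_1,\hat M_2$ of the matrix $\Pi_I\hat TP_J$.

- If $I\le J$, let $R_J=P_J$, and let $L_J$ project onto the $q_J$ leading eigenvectors of $\hat M_1\hat M_2^\top+\hat M_2\hat M_1^\top$.
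- If $I>J$, let $L_J=\Pi_I$, and let $R_J$ project onto the $q_J$ leading eigenvectors of $\hat M_1^\top\hat M_2+\hat M_2^\top\hat M_1$.

If the matrix has fewer than $q_J$ eigenvectors, use all of them. Let $L_\infty$ project onto the sum of the ranges of $L_J$ for $J_2\le J\le n^{1/a}$.

Finally, repeat Steps 2 and 3 on the last two subsamples, with the same projections, to obtain $\hat t'$. The statistic is
$$\hat\theta=\langle\hat t,\hat t'\rangle_+^{1/2}.$$

### 2.3 The minimax separation rate

**Theorem 1.** *Fix $\alpha\in(0,1)$, and exclude the case $a=2b\le1$. There are constants $C_1,C_2$ such that, for all large $n$ and all $P\in\mathcal P$, the test that rejects when $\hat\theta>C_1\rho_n(\hat\sigma)$ satisfies*
$$P(\text{reject})\le\alpha\ \text{ if }\theta(P)=0,\qquad P(\text{reject})\ge1-\alpha\ \text{ if }\theta(P)\ge C_2\rho_n\{\sigma(P)\}.$$
*If $a=2b\le1$, the same holds with $\rho_n$ multiplied by $\log n$.*

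**Remark 1.** The level is controlled for every law in $\mathcal P$ with a constant CATE, however heterogeneous $\Delta$ is. A rejection is therefore evidence about $\tau$ itself.

**Theorem 2.** *Fix $\alpha\in(0,1)$ and any $s,\gamma>0$. There is $c>0$ such that, for all large $n$, all $\sigma\in[\sigma_n,1]$ and every test,*
$$\sup_{\substack{P\in\mathcal P:\ \sigma(P)\le\sigma\\ \theta(P)=0}}P(\text{reject})+\sup_{\substack{P\in\mathcal P:\ \sigma(P)\le\sigma\\ \theta(P)\ge c\rho_n(\sigma)}}P(\text{accept})\ge1-\alpha.$$
*For $\sigma=\sigma_n$, the first supremum may be restricted to laws with $\Delta\equiv0$.*

**Remark 2.** Both marginal laws are uniform in the proof of Theorem 2, so knowing them would not improve the rate. The difficulty lies in the dependence between $V$ and $Z$. The term $F(J)$ comes from a dependence of rank one that is too weak to be found. The term $\pi_n$ comes from a dependence of high rank, which offers many equally plausible directions for $\tau$.

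### 2.4 Further studies on the hypothesis of a constant effect

**Corollary 1.** *Exclude the case $a=2b\le1$. In $\mathcal P$, the minimax separation rate for testing $\sigma(P)=0$ against $\theta(P)\ge\rho$ is $\rho\asymp n^{-e/2}$, with $e$ as in (1). This rate is $n^{-1/2}$ if and only if*
$$s\ge\frac r4\max\Big\{2,\ 1+\frac{k}{4\gamma}\Big\}.\tag{7}$$
*In the excluded case the rate lies between constant multiples of $n^{-e/2}$ and $n^{-e/2}\log n$. Thus (7) decides root-$n$ detection everywhere except at $(s/r,\gamma/k)=(1/2,1/4)$.*

**Remark 3.** Both sets of covariates are needed for Corollary 1. With a constant propensity score, no test based only on $(V_i,\Psi_i)$ improves on $n^{-\lambda/2}$. Likewise, no test based only on $(Z_i,\Psi_i)$ improves on $n^{-\mu/2}$.

**Remark 4.** Suppose that $p$ is unknown. Let $\hat p\in[c_0,1-c_0]$ and $\hat m_t\in[-1,1]$ be fitted on a separate subsample, with
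$$\|\hat p-p\|_{L^4(P)}\max_t\|\hat m_t-m_t\|_{L^4(P)}=o_p(n^{-1/2}).$$
The doubly robust pseudo-outcome is bounded by some $K$, and its conditional mean differs from $\Delta$ by $o_p(n^{-1/2})$ in $L^2(P)$. Round it at random to $\pm2K$, preserving its mean, and use the result as $\Psi$. The resulting sample is within Kullback–Leibler divergence $o_p(1)$ of one with conditional mean exactly $\Delta$. The upper bounds use only the boundedness and the conditional mean of $\Psi$, so they persist.

## 3. Examples

The table gives the exponents of the squared separation rates. They are computed from (1), and no simulation is involved.

| $(r,s)$ | $(k,\gamma)$ | $\mu$ | $\lambda$ | $e$ | Expression attaining $e$ |
|---|---|---|---|---|---|
| (2, 1) | (1, 1) | 2/3 | 4/5 | 1 | $1$ |
| (3, 1) | (1, 1) | 4/7 | 4/5 | 20/21 | $1-(1-2s/r)k/(4\gamma+3k)$ |
| (3, 1) | (4, 1) | 4/7 | 1/2 | 6/7 | $\mu(1+\lambda)$ |
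| (8, 1) | (1, 1) | 1/3 | 4/5 | 13/15 | $\mu+\lambda(1-\mu)$ |

The first row has the dimensions of Model 3 in Li, Zhou and Zhu (2020). There Lipschitz continuity already permits detection at $n^{-1/2}$, against the classical rates $n^{-1/3}$ and $n^{-2/5}$. In the third row the classical rates $n^{-2/7}$ and $n^{-1/4}$ improve to $n^{-3/7}$.

## 4. Conclusion

When heterogeneity is strong, excluding $X_1$ from the treatment effect does not change the testing rate. When it is weak, the exclusion improves the rate by a power of $n$, and under (7) it can give uniform root-$n$ power against a nonparametric class.

We have not closed the logarithmic gap on the segment $s/r=2\gamma/k\le1/2$. The test uses the constants in (C1)–(C4), and its critical value is conservative. Adaptation to unknown smoothness, and the replacement of the given $\widetilde X$ by an unknown index, remain open here.

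## 5. Appendix

We first fix notation.

1. Constants $C,c>0$ depend only on the fixed parameters. We write $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms, $s_j$ for singular values, and $\operatorname{rk}$ for rank.
2. For a random function $\xi$, put $[\xi]=\|\operatorname{Cov}\xi\|_{\rm HS}^{1/2}$. This is the Schatten 4-norm of the map $u\mapsto\langle\xi-E\xi,u\rangle$, so it obeys the triangle inequality. Also $[\xi]^2\le E\|\xi-E\xi\|^2$. If $\operatorname{Cov}\xi\preceq vL$ for a projection $L$, then $[\xi]^2\le v\sqrt{\operatorname{rk}L}$.
3. The Poisson numbers in Step 2 exceed $m$ with probability at most $Ce^{-cn}$. We argue as if further observations were available, which changes error probabilities by at most this amount.

Taylor's theorem and (C4) give the first bound below for every $I>0$. The second follows from it because $\operatorname{rk}\Pi_I\le CI$:
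$$\|(1-\Pi_I)T\|_{\rm HS}^2\le CI^{-b},\qquad s_j(T)^2\le Cj^{-b-1}.\tag{A.1}$$
Similarly, $\|g-P_Jg\|\le CJ^{-a/2}$.

We use the following inequality of Bandeira, Boedihardjo and van Handel (2023), stated for rectangular matrices by self-adjoint dilation. Let $W$ be a sum of independent centred matrices with at most $d$ rows and columns, each of Hilbert–Schmidt norm at most $R$. Suppose that $\operatorname{var}\langle W,H\rangle\le v^2\|H\|_{\rm HS}^2$ for all $H$. Then
$$E\|W\|_{\rm op}\le C\big\{\|EWW^\top\|_{\rm op}^{1/2}+\|EW^\top W\|_{\rm op}^{1/2}+v\log^{3/2}(2d)+R\log^2(2d)\big\}.$$
Each of the first three terms is at most $Cv\sqrt d$, so
$$E\|W\|_{\rm op}\le C\{v\sqrt d+R\log^2(2d)\}.\tag{A.2}$$

**Lemma 1.** *If $\xi,\xi'$ are independent copies with mean $h$ and $[\xi]\le\rho$, then $E\big|\langle\xi,\xi'\rangle_+^{1/2}-\|h\|\big|\le2\rho$.*

*Proof.* Put $\Sigma=\operatorname{Cov}\xi$ and $Q=\langle\xi,\xi'\rangle-\|h\|^2$. Then
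$$EQ^2=\|\Sigma\|_{\rm HS}^2+2\langle h,\Sigma h\rangle\le\rho^4+2\rho^2\|h\|^2.$$
The error is at most $\min(|Q|^{1/2},|Q|/\|h\|)$. Use the first bound if $\|h\|\le\rho$ and the second otherwise. ∎

**Lemma 2.** *Condition on $\hat c$ and put $\bar g_J=E\hat g_J$. For every level $J\le n$,*
$$\|\hat g_J\|_\infty\le C,\qquad \|\bar g_J-g\|_\infty\le CJ^{-a/2},\qquad \operatorname{Cov}\hat g_J\preceq C/n.$$

*Proof.* On a cube of level $K$, the Gram matrix $\hat G$ of Step 2 has a mean with eigenvalues in $[\Lambda^{-1},\Lambda]$. Its entries are Poisson sums whose jumps and variances are $O(K/n)$. By Bernstein's inequality, the cube fails to be good with probability at most $Ce^{-cn/K}$.

A good cube contains at most $Cn/K$ observations. The fit at $z$ is $\sum_iw_iU_i$, where $w_i=y(z)^\top\hat G^{-1}y(Z_i)/m'=O(K/n)$. Thus $\sum_i|w_i|\le C$, which proves the first claim. The weights reproduce polynomials of degree less than $s$, so the bias given the $Z_i$ is at most $CK^{-a/2}$.

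If $\hat g_J(z)$ uses a level $K<J$, the next finer cube containing $z$ is not good. If it uses no level, the whole unit cube is not good. Since $J\le n$,
$$|\bar g_J(z)-g(z)|\le CJ^{-a/2}+C\sum_{K<J}K^{-a/2}e^{-cJ/K}+Ce^{-cn}\le CJ^{-a/2}.$$

Write $\hat g_J=\sum_{K\le J}h_K$, where $h_K(z)$ equals $\hat g_J(z)$ if level $K$ is used at $z$, and zero otherwise. The restrictions of $h_K$ to different cubes of level $K$ are independent. By Cauchy–Schwarz on each cube,
$$\operatorname{var}\langle h_K,u\rangle\le K^{-1}\|u\|^2\sup_z\operatorname{var}h_K(z).$$
For $K<J$ the supremum is at most $Ce^{-cn/K}$.

For $K=J$, let $g^\circ$ be the population least squares polynomial on the cube, which is bounded. On a good cube,
$$h_J(z)-g^\circ(z)=y(z)^\top\hat G^{-1}\cdot\frac1{m'}\sum_iy(Z_i)\{U_i-g^\circ(Z_i)\}.$$
The last factor is a centred Poisson sum with second moment $O(1/n)$. Hence $\operatorname{var}h_J(z)\le CJ/n+Ce^{-cn/J}\le CJ/n$. Add the standard deviations and use $\sum_{K\le n}K^{-1/2}e^{-cn/K}\le Cn^{-1/2}$, the sum being over levels. ∎

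**Lemma 3.** *Suppose that $1\le I\le J$ and $\delta=\sqrt{IJ}/n\le n^{-c_1}$ for a fixed $c_1>0$. Let $M=\Pi_ITP_J$, and let $L$ project onto the $q$ leading eigenvectors of $G=(\hat M_1\hat M_2^\top+\hat M_2\hat M_1^\top)/2$. Then*
$$E\|M-LM\|_{\rm op}\le C\{s_{q+1}(M)+\sqrt\delta\}.$$
*If $J\le I$, the transposed statement holds.*

*Proof.* In cubewise orthonormal bases, $\hat M_l=m^{-1}\sum_ix_iy_i^\top$. The vectors $x_i,y_i$ have boundedly many nonzero entries, with $|x_i|\le C\sqrt I$ and $|y_i|\le C\sqrt J$. Put $E_l=\hat M_l-M$.

Let $B$ be a fixed matrix with $d\le CJ$ columns and largest row norm $|B|_*$. The summands of $E_lB$ have Hilbert–Schmidt norm at most $C\delta|B|_*$. Since $f\le\Lambda$,
$$E(x_i^\top HB^\top y_i)^2\le\Lambda\|B\|_{\rm op}^2\|H\|_{\rm HS}^2.$$
So (A.2) gives
$$E\|E_lB\|_{\rm op}\le C\|B\|_{\rm op}\sqrt{(I+d)/n}+C\delta|B|_*\log^2n.\tag{A.3}$$

Note that $I/n\le\delta\le J/n$. Let $B_0$ have orthonormal columns spanning the row space of $M$, so that it has at most $CI$ columns. Applying (A.3) to $B_0$ and to the identity gives
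$$E\|E_lB_0\|_{\rm op}\le C\sqrt\delta,\qquad E\|E_2\|_{\rm op}\le C\sqrt{J/n}.$$

Each column of $E_2$ is a sum of independent centred vectors of norm at most $C\delta$, with total second moment at most $CI/n\le C\delta$. Bernstein's inequality for vectors (Tropp, 2012) and a union bound give $E|E_2^\top|_*\le C\sqrt{\delta\log n}$. Now condition on $E_2$ and apply (A.3) with $B=E_2^\top$, which has at most $CI$ columns:
$$E\|E_1E_2^\top\|_{\rm op}\le C\delta+C\delta^{3/2}\log^{5/2}n\le C\delta.$$
Thus $\Xi=\|E_1B_0\|_{\rm op}^2+\|E_2B_0\|_{\rm op}^2+\|E_1E_2^\top\|_{\rm op}$ satisfies $E\sqrt\Xi\le C\sqrt\delta$.

For a unit vector $u$, expand $u^\top Gu=\langle M^\top u+E_1^\top u,\ M^\top u+E_2^\top u\rangle$. Because $M^\top u$ lies in the range of $B_0$,
$$\big|u^\top Gu-|M^\top u|^2\big|\le\tfrac12|M^\top u|^2+\Xi.$$
The $(q+1)$th eigenvalue of $G$ is therefore at most $\tfrac32s_{q+1}(M)^2+\Xi$. If $Lu=0$, the last display gives $|M^\top u|^2\le3s_{q+1}(M)^2+4\Xi$, which proves the claim. The argument is symmetric in $V$ and $Z$. ∎

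**Lemma 4.** *Condition on the first three subsamples, and suppose that $\|g\|\le K\hat\sigma$. Then*
$$E\big|\hat\theta-\|Tg\|\big|\le C_K\,\rho_n(\hat\sigma),$$
*with an extra factor $\log n$ if $a=2b\le1$.*

*Proof.* Constants may depend on $K$. Note that $J^{-a}\nu_J\asymp1/n$ for $J\ge J_2$, and that
$$J^{-a}I_J^{-b}=\sqrt{I_J}\,J^{-a}\nu_J=F(J).\tag{A.4}$$

If $J_1>J_2$, then $\hat t$ has squared bias at most $CJ_1^{-a}I_{J_1}^{-b}$, and $[\hat t]^2\le C\sqrt{I_{J_1}}/n$. Both are at most $CF(J_1)\le C\rho_n^2(\hat\sigma)$, and Lemma 1 applies. Assume from now on that $J_1\le J_2$.

Put $d_J=E\hat d_J$. By Lemma 2 and the assumption on $\|g\|$, we have $\|d_J\|\le CJ^{-a/2}$ and $\operatorname{Cov}\hat d_J\preceq C/n$. Given the projections, (4) has mean
$$\bar t=\sum_JL_JTR_Jd_J+L_\infty T(g-\bar g_{J_2}).$$
Since $d_J=P_Jd_J$ and $\sum_Jd_J=\bar g_{J_2}$,
$$\|Tg-\bar t\|\le C\sum_JJ^{-a/2}\|TP_J-L_JTR_J\|_{\rm op}+\|(1-L_\infty)T(g-\bar g_{J_2})\|.\tag{A.5}$$

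For fixed $u$, the covariance of $L_J\hat Tu$ is at most $Cn^{-1}\|u\|^2L_J$. Moreover,
$$E\|R_J\hat d_J\|^2\le C(J^{-a}+\operatorname{rk}R_J/n).$$
Conditioning on $\hat g_{J_2}$ and using Lemma 2 also gives $\operatorname{Cov}(L_\infty\hat\varrho)\preceq Cn^{-1}L_\infty$. Put $\ell=\sum_JL_JTR_J\hat d_J$ and write $\hat T=T+(\hat T-T)$. Given the projections, it follows that
$$[\hat t]\le[\ell]+C\sum_J(\operatorname{rk}L_J)^{1/4}\Big(\frac{J^{-a}}n+\frac{\operatorname{rk}R_J}{n^2}\Big)^{1/2}+C\frac{(\operatorname{rk}L_\infty)^{1/4}}{\sqrt n}.\tag{A.6}$$
By Lemma 1, it suffices to bound the expectations of (A.5) and (A.6).

By (A.1) and (A.4), a level with the default projections contributes at most $CF(J)^{1/2}$ to each sum. For $J\le n$,
$$F(J)\asymp J^{-a}n^{-\lambda}+J^{(2b-a)/(2b+1)}n^{-2\lambda}.$$
If $a\ne2b$, a sum of $F(J)^{1/2}$ over consecutive levels is therefore at most a constant times its two end terms. If $a=2b$, we must add $Cn^{-\lambda}\log n$. This is $O(n^{-1/2})$ when $a>1$, and it is always $O\{F(J_1)^{1/2}\log n\}$. This is the only source of the logarithm in the statement.

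*Case 1: $a\le1/2$ or $a\ge1$.* The terms involving $L_\infty$ are at most $CF(J_2)^{1/2}$. If $a\le1/2$, then $J_2\le J_*$. If $a\ge1$, then $F(J_2)\le C/n$. So both end terms are $O\{\rho_n(\hat\sigma)\}$.

It remains to bound $[\ell]$. For $I$ a power of $2^k$ with $I\le I_{J_1}$, let $Q_I=\Pi_I-\Pi_{I/2^k}$. Let $J(I)$ be the last level $J\le J_2$ with $I_J\ge I$. Since $I_J$ decreases with $J$, the sum telescopes to $\ell=\sum_IQ_IT\hat g_{J(I)}$. The $Q_I$ are mutually orthogonal, so Lemma 2 gives
$$[\ell]^2\le\frac Cn\sum_I\|Q_IT\|_{\rm HS}^2\le\frac Cn.$$

*Case 2: $1/2<a<1$.* Here $\rho_n^2\ge\pi_n$, so terms of order $n^{-1/2}\log n$ are negligible. In particular, each of the $O(\log n)$ summands of $\ell$ contributes at most $Cn^{-1/2}\|T\|_{\rm HS}$ to $[\ell]$. The levels $J\le J_*$ use the default projections and are covered above.

Let $J_*<J\le n^{1/a}$, with $I$ as in (6). Then
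$$\sqrt{IJ}/n\le(\sqrt J/n)^\lambda\le\min\{\eta_J,\ n^{-\lambda(1-1/(2a))}\}.\tag{A.7}$$
By (A.1), both $\|(1-\Pi_I)T\|_{\rm op}^2$ and $s_{q_J+1}(T)^2$ are at most $C\eta_J$. Lemma 3 now yields
$$E\|TP_J-L_JTR_J\|_{\rm op}\le C\sqrt{\eta_J}.\tag{A.8}$$
When $I<1$, this bound is immediate because $\eta_J>1$.

If $I\le J$, the square of the corresponding term of (A.6) is at most
$$C\sqrt{q_J}\,J^{-a}\nu_J\le CJ^{-a}\eta_J^{-1/(2b+2)+1/\lambda'}=CJ^{-a}\eta_J.\tag{A.9}$$
If $I>J$, then (A.7) and $q_J\eta_J\le1$ bound that square by
$$C\frac{\sqrt I}{n}\Big(J^{-a}+\frac{q_J}n\Big)\le C\Big(J^{-a}\eta_J+\frac1n\Big).$$

For $J\ge J_2$ and large $n$, (A.7) forces $I\le J$. Hence $\operatorname{rk}L_\infty\le\sum_{J\ge J_2}q_J$. By (A.9), the last term of (A.6) is at most $C\sum_{J\ge J_2}(J^{-a}\eta_J)^{1/2}$.

To treat the last term of (A.5), write $g-\bar g_{J_2}$ as the sum of $P_{J_2}g-\bar g_{J_2}$, the increments $(P_J-P_{J/2^r})g$ for $J_2<J\le n^{1/a}$, and a remainder of norm $O(n^{-1/2})$. The piece at level $J$ lies in the range of $P_J$ and has norm at most $CJ^{-a/2}$. The range of $L_\infty$ contains that of $L_J$. So (A.8) bounds the expectation of this term by the same sum plus $Cn^{-1/2}$.

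It remains to sum the square roots of
$$J^{-a}\eta_J=J^{\lambda/2-a}n^{-\lambda}+J^{-a}\nu_J^{\lambda'}$$
over levels $J>J_*$. The first term decreases geometrically because $a>1/2$. At $J_*$ it equals $\sigma_n^{2(1+\lambda)}\asymp F(J_*)$.

For the second term, $\nu_J\asymp J^a\min(J,n)/n^2$ in this range. Since $\lambda'>2/3>a/(a+1)$, the term increases geometrically up to $J=n$ and decreases geometrically afterwards. Its largest value has order $n^{-a+(a-1)\lambda'}=\pi_n$. The total is at most $C\{F(J_*)+\pi_n\}^{1/2}\le C\rho_n(\hat\sigma)$. ∎

**Proof of Theorem 1.** In Step 1, given $\hat c$, the function $\hat h$ has mean $h=P_J(gf_Z)$, where $f_Z$ is the density of $Z$. Also $[\hat h]^2\le C\sqrt J/n\le C\sigma_n^2$. We have $\|h\|\le\Lambda\|g\|$, and
$$\|h\|\|g\|\ge\langle gf_Z,P_Jg\rangle\ge\Lambda^{-1}\|g\|^2-C\sigma_n\|g\|.$$
By Lemma 1, (3) and Markov's inequality, there is $K$ such that, with probability at least $1-\alpha/3$,
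$$|\hat c-E\Psi|\le Kn^{-1/2},\qquad \|g\|\le K\hat\sigma,\qquad \hat\sigma\le K\max\{\sigma(P),\sigma_n\}.\tag{A.10}$$
On this event apply Lemma 4, Markov's inequality and (3). For large $n$, with probability at least $1-\alpha$, both (A.10) and
$$c\,\theta(P)-C_1\rho_n(\hat\sigma)\le\hat\theta\le C\theta(P)+C_1\rho_n(\hat\sigma)\tag{A.11}$$
hold. The right inequality controls the level. The left inequality gives the power, since $\rho_n(\hat\sigma)\le K\rho_n\{\sigma(P)\}$. The exceptional case is the same with the extra logarithm. ∎

**Proof of Theorem 2.** Take $Y_{(0)}=0$ and $Y_{(1)}=S\in\{-1,1\}$, with $E(S\mid X)=\Delta(Z)$. Let the remaining covariates be independent of $(V,Z)$, with a fixed law. The data can be generated from $(V_l,Z_l,S_l)_{l\le n}$, so we may assume that these triples are observed.

Fix nonzero smooth functions $\varphi$ and $\psi$, compactly supported in $(0,1)^k$ and $(0,1)^r$, bounded by one and with integral zero. Put $c_\varphi=\int\varphi^2$ and $c_\psi=\int\psi^2$. Let $\varphi_i$, $i\le I$, and $\psi_j$, $j\le J$, be their copies on the cubes of two dyadic partitions, with heights unchanged. For signs $\epsilon_{ij}$ and numbers $|\zeta_j|\le1$, set
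$$f(v,z)=1+A\sum_{i,j}\epsilon_{ij}\varphi_i(v)\psi_j(z),\qquad \Delta(z)=B\sum_j\zeta_j\psi_j(z).\tag{A.12}$$
Unless stated otherwise, $A=\kappa I^{-b/2}$ and $B=\kappa J^{-a/2}$. For small $\kappa>0$ these laws belong to $\mathcal P$ and have uniform marginals. They satisfy $\sigma(P)\le B$ and
$$\theta(P)^2=c_\varphi c_\psi^2\,\frac{A^2B^2}{I}\sum_ih_i^2,\qquad h_i=\frac1J\sum_j\epsilon_{ij}\zeta_j.\tag{A.13}$$

For each of the three terms of (2), we construct null and alternative mixtures that are separated by that order. Their total variation distance will be arbitrarily small when $\kappa$ is small and $n$ is large, which proves the theorem. If the two mixtures give the same law to part of the data, this distance is at most $E\min(1,\sqrt{\chi^2})$, where $\chi^2$ is their divergence conditional on that part.

Let $N_j$ count the $Z_l$ in cube $j$, and put
$$n_j=\sum_l\psi_j(Z_l)^2\le N_j,\qquad w=\sum_jn_j^2.$$
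Then $Ew\le n+n^2/J\le2n^2/\min(J,n)$.

*(i) The term $1/n$.* Take $I=J=1$ and $\epsilon_{11}=\zeta_1=1$. Compare $B=\kappa n^{-1/2}$ with $B=0$. Then $\chi^2\le e^{\kappa^2}-1$, while $\theta^2\asymp\kappa^4/n$ and $B\le\sigma_n$ under the alternative.

*(ii) The term $F(J)$.* This prior is a bipartite block model with side information, in the spirit of Deshpande et al. (2018). Round a maximizer in (2) up to a level $J$. Then $J\le2^rJ_*$, $B\le\sigma$ and $\nu_J\le C$. Round $\nu_J^{-2/(2b+1)}$ up to a power $I$ of $2^k$.

Under the alternative let $\epsilon_{ij}=\xi_i\zeta_j$, where all $\xi_i,\zeta_j$ are independent uniform signs. By (A.13), $\theta^2\asymp\kappa^4F(J)$. Under the null use the same random $\Delta$ with $f=1$, so that $\theta=0$.

The pairs $(Z_l,S_l)$ have the same law under both mixtures. Given these pairs, the $\zeta_j$ are independent with means
$$\omega_j=\tanh\Big[\sum_lS_l\operatorname{artanh}\{B\psi_j(Z_l)\}\Big].$$
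Given $\zeta_j$ and the $Z_l$, the sum in brackets has absolute mean at most $2B^2n_j$ and variance at most $4B^2n_j$. Since $|\omega_j|\le1$, this gives $E(\omega_j^2\mid Z_1,\dots,Z_n)\le8B^2n_j$. Hence $\bar H=\sum_jn_j\omega_j^2$ satisfies
$$E\bar H\le\min(n,\,8B^2Ew)\le C/\nu_J.$$

Let $\zeta,\zeta'$ be independent posterior draws, let $\xi,\xi'$ be independent prior draws, and put $H=\sum_jn_j\zeta_j\zeta_j'$. Integrating the product of two likelihood ratios over the $V_l$ and using $1+x\le e^x$, we obtain
$$1+\chi^2\le E\exp\{c_\varphi A^2\langle\xi,\xi'\rangle H/I\}\le E\exp\{A^4H^2/(2I)\}.$$
Conditionally, $H-\bar H$ is centred and sub-Gaussian with variance proxy $w$. Therefore, when $2A^4w<I$,
$$1+\chi^2\le\exp(A^4\bar H^2/I)\,(1-2A^4w/I)^{-1/2}.$$
Now $A^2/\sqrt I\le\kappa^2\nu_J$ and $\nu_J^2Ew\le C(1+J^{2a+1}/n^2)\le C$. So $E(A^2\bar H/\sqrt I)\le C\kappa^2$ and $E(A^4w/I)\le C\kappa^4$. Markov's inequality makes the total variation distance small, uniformly in $\sigma$.

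If $\sigma=\sigma_n$, then $J\ge J_*$. The null mixture is then itself close to the law with $f=1$ and $\Delta=0$, by the usual bound
$$1+\chi^2\le E\exp\{nc_\psi B^2\langle\zeta,\zeta'\rangle/J\}\le\exp\{n^2B^4/(2J)\}\le e^{\kappa^4/2}.\tag{A.14}$$
Here $\zeta,\zeta'$ are prior draws.

*(iii) The term $\pi_n$, for $1/2<a<1$.* Round $n$ up to a level $J$, and round $n^{2(1-a)/(2b+3)}$ up to a power $I$ of $2^k$. For large $n$,
$$B\le\sigma_n,\qquad I\le n,\qquad nA^2B^2\asymp\kappa^4I^{3/2}.\tag{A.15}$$
Under both hypotheses let the $\epsilon_{ij}$ be independent uniform signs. Under the null take $\Delta=0$. Under the alternative draw further independent uniform signs $\xi_i$, and put
$$t=I^{-1/2},\qquad W_j=t\sum_i\xi_i\epsilon_{ij},\qquad \zeta_j=\sin W_j.$$

The $W_j$ are independent and identically distributed, with $EW_j^2=1$ and
$$E(W_j\sin W_j)=t^{-1}\sin t\,\cos^{I-1}t\to e^{-1/2}.$$
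With probability tending to one,
$$\Big(\sum_ih_i^2\Big)^{1/2}\ge t\sum_i\xi_ih_i=\frac1J\sum_jW_j\sin W_j\ge\frac12.$$
On this event (A.13) and (A.15) give $\theta^2\ge c\kappa^4\sqrt I/n\ge c\kappa^4\pi_n$.

The covariates have the same law under both mixtures, and we condition on them. The vector $\xi$ remains uniform and independent of $\epsilon$. The $\epsilon_{ij}$ remain independent, with means $\omega_{ij}$ satisfying $|\omega_{ij}|\le2AN_{ij}$. Here $N_{ij}$ counts the observations in the product of cubes $i$ and $j$.

Let $b_j(\xi)$ be the conditional mean of $\zeta_j$ given $\xi$. Averaging the product of two likelihood ratios over the $S_l$ and applying Hoeffding's lemma gives
$$1+\chi^2\le E\exp\Big(B^2\sum_jn_j\zeta_j\zeta_j'\Big)\le e^{B^4w/2}\,E\exp\Big\{B^2\sum_jn_jb_j(\xi)b_j(\xi')\Big\}.\tag{A.16}$$
The first factor tends to one in probability, because $B^4Ew\le Cn^{1-2a}\to0$.

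By independence,
$$b_j(\xi)=\operatorname{Im}\prod_i\big(\cos t+\sqrt{-1}\,\xi_i\omega_{ij}\sin t\big).$$
Its linear part is $t'\langle\xi,\omega_{\cdot j}\rangle$, where $t'=\sin t\cos^{I-1}t\le t$. Put $u_j=2tAN_j$. The linear part is at most $u_j$ in absolute value, and the remaining terms sum to at most $\sinh u_j-u_j$.

With probability tending to one, $\max_jN_j\le\log n$, and then $u_j\le1$ for large $n$. Replacing both factors in (A.16) by their linear parts changes the exponent by at most
$$3B^2\sum_jn_ju_j^4\le CnB^2A^4I^{-2}\log^4n\le CI^{-1/2}\log^4n\to0.$$
The exponent becomes $\xi^\top\Gamma\xi'$, where $\Gamma=B^2t'^2\sum_jn_j\omega_{\cdot j}\omega_{\cdot j}^\top$. Comparing each vector of signs with a standard Gaussian vector gives, for $\|\Gamma\|_{\rm HS}<1$,
$$Ee^{\xi^\top\Gamma\xi'}\le\det(1-\Gamma^2)^{-1/2}\le(1-\|\Gamma\|_{\rm HS}^2)^{-1/2}.$$

It remains to bound $\Gamma$. Put $C_{jj'}=\sum_iN_{ij}N_{ij'}\le N_jN_{j'}$. Then
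$$\|\Gamma\|_{\rm HS}^2\le\frac{16A^4B^4}{I^2}\sum_{j,j'}N_j^2N_{j'}^2C_{jj'}.$$
Given $\epsilon$ and the $Z_l$, the $V_l$ are independent with densities at most two. The conditional mean of $C_{jj'}$ is thus at most $2N_jN_{j'}/I+N_j1\{j=j'\}$. Since $J\asymp n$, the $N_j$ have bounded moments of every fixed order. By (A.15),
$$E\|\Gamma\|_{\rm HS}^2\le\frac{CA^4B^4}{I^2}\Big(\frac{n^2}I+n\Big)\le C\kappa^8.$$
Markov's inequality completes (iii).

The null laws in (i) and (iii) have $\Delta\equiv0$. Together with (A.14), this proves the last assertion of the theorem. ∎

**Proof of Corollary 1.** Reject if the test of Theorem 1 rejects or if $\hat\sigma>K\sigma_n$. Work on the event where (A.10) and (A.11) hold. If $\sigma(P)=0$, neither rejection occurs. Under an alternative, either $\hat\sigma>K\sigma_n$, or $\rho_n(\hat\sigma)\le K\rho_n(\sigma_n)$. In the latter case (A.11) forces rejection once $\theta(P)\ge C\rho_n(\sigma_n)$. Theorem 2 gives the matching lower bound.

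If $a\le1/2$, then $J_*\ge n$ and $F(J_*)\asymp n^{-\mu-\lambda(1-\mu)}$. If $a>1/2$, then $F(J_*)\asymp n^{-\mu(1+\lambda)}$. Substitution in (2) gives (1). Finally, $e=1$ exactly when $a\ge1$ and $\mu(1+\lambda)\ge1$, which is (7). ∎

**Proof of Remark 3.** In (A.12) take $J=1$, $\zeta_1=1$, $I\asymp n^{2/(2b+1)}$ and independent uniform signs $\epsilon_{i1}$. Then $\theta^2\asymp n^{-\lambda}$, $V$ is uniform, and $E(S\mid V)=c_\psi AB\sum_i\epsilon_{i1}\varphi_i(V)$. The calculation (A.14), applied to $(V_l,S_l)$, proves the first claim.

For the second, take $I=1$, $J\asymp J_*$ and $\epsilon_{1j}=\zeta_j$ with independent uniform signs. Then $\theta^2\asymp n^{-\mu}$, and (A.14) applies to $(Z_l,S_l)$. ∎
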